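# On the Speed of Noisy Spiking Neurons with Unknown Spontaneous Firing Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass (1996) used shunting inhibition to make noisy spiking neurons simulate threshold circuits in constant time per layer. This article determines how fast such neurons can compute without it. We work in discrete time. Synapses are exact, but every neuron has at every step a spontaneous firing probability that is only known to lie in $[0,\varepsilon]$, for a fixed small $\varepsilon>0$.

If neurons add their inputs linearly, then every Boolean function that depends on $n$ variables has optimal reliable computation time $\Theta(\log\log n)$. The lower bound holds for all sizes, weights, delays and recurrent connections. The upper bound uses exponentially many neurons, with outgoing weights of both signs.

If each neuron is either excitatory or inhibitory (Dale's law), and all responses have a common latency and a bounded ratio of peak to initial value, then time $\Omega(\log n)$ is needed at every size. This is tight for OR, MAJORITY and all polynomial-size, constant-depth threshold circuits.

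With shunting inhibition, OR takes constant time and polynomial size under the same noise. So do these threshold circuits, provided that inhibitory input can be shunted as well.

## 1 Introduction

A *network* has a finite set $V$ of neurons and runs in steps $t=1,2,\dots$. We write $Y_v(t)=1$ if $v$ fires at time $t$, and $Y_v(t)=0$ otherwise. The *potential* of $v$ is

$$P_v(t)=b_v(t)+S_v(t),\qquad S_v(t)=\sum_{u\in V}\sum_{s<t}K_{u,v}(t-s)\,Y_u(s).$$

The real *response* $K_{u,v}$ combines the weight, delay and shape of a postsynaptic potential. The bias $b_v(t)$ may depend on one bit of the input $x\in\{0,1\}^n$, chosen in advance for each $v$. A bounded *threshold function* $\Theta_v(t-t')$ depends on the last firing time $t'$ of $v$, and has a fixed value before the first spike. Given the past, the neurons fire independently, and $v$ fires with probability

$$\rho\big(P_v(t)-\Theta_v(t-t')\big)+\beta_v(t).$$

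We make three assumptions.

1) The function $\rho:\mathbf R\to[0,1-\varepsilon]$ is non-decreasing, with limits $0$ at $-\infty$ and $p$ at $+\infty$, where $0<\varepsilon\le p/3$. The designer of the network may know it exactly.

2) The *spontaneous firing probabilities* $\beta_v(t)\in[0,\varepsilon]$ are unknown. They are fixed before the computation starts and do not depend on the input.

3) The answer is weakly coded in an output pool. It is 1 if at least a fraction $0.9p$ of the pool fires at time $T$, and 0 if at most a fraction $0.4p$ does. The network *computes $f$ in time $T$* if the answer is $f(x)$ with probability at least $2/3$, for every $x$ and every table $\beta$.

A network obeys *Dale's law* if, for each $u$, the numbers $K_{u,v}(k)$ are all non-negative or all non-positive. It has *common latency* with parameter $\Lambda\in\mathbf N$ if there is a $d\ge1$ such that, for all $u,v,k$,

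$$K_{u,v}(k)=0\ \text{ if } k<d,\qquad |K_{u,v}(k)|\le\Lambda\,|K_{u,v}(d)|.$$

This includes responses that last one step and the decaying responses of leaky integrators.

The model is a discrete-time version of that of Maass (1996), with one further change: inhibition cannot push the spontaneous firing probability below $\beta_v(t)$. Section 6 explains what follows under his original assumptions. Maass observed that weak coding obstructs gates of large fan-in, and he overcame this with shunting inhibition. The question is whether a better construction could do without it. For fixed $\varepsilon$, $p$ and $\Lambda$ we obtain the following optimal times.

| Neurons | Time | Functions (depending on all $n$ variables) |
|---|---|---|
| Linear, Dale's law, common latency | $\Theta(\log n)$ | lower bound for all; tight for those with fan-in 2 circuits of depth $O(\log n)$ |
| Linear, unrestricted | $\Theta(\log\log n)$ | all |
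| With shunting inhibition | $\Theta(1)$ | those with polynomial-size, constant-depth threshold circuits |

The last row needs shunting of inhibitory as well as excitatory input. For AND/OR circuits, shunting of excitatory input suffices.

Reliable computation with noisy gates goes back to von Neumann (1956). Pippenger (1989) stressed the case where failure probabilities are only bounded. Known depth bounds such as that of Evans and Schulman (1999) assume bounded fan-in, and the bounds of Zhou et al. (2021) concern the number of neurons. Hajnal et al. (1993) showed that threshold circuits keep constant depth under gate failures of known probability.

The closest earlier work is that of Reischuk (2000). He studied several fault models, including faulty wires, and showed that unknown error probabilities can confine fixed-depth threshold circuits of any size to very few functions. The idea that unknown noise can neutralize large fan-in is therefore his. A faulty wire, however, can mislead each gate separately. Here all readers of a neuron see the same spike, so later neurons can measure the noise and cancel it. Theorem 5 shows that large fan-in then gives an exponential gain in speed. We know of no earlier tight time bounds in this setting.

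Logarithms are to base 2.

## 2 A Logarithmic Lower Bound under Dale's Law

**Theorem 1:** *Suppose that a network obeys Dale's law and has common latency with parameter $\Lambda$. If it computes in time $T$ a function that depends on all $n$ variables, then $n\le(600\Lambda/\varepsilon)^T$.*

We begin with a description of the noise that also serves in Section 3. Take independent uniform variables $U_v(t)\in[0,1]$. Define the *intended spike* $Z_v(t)$ to be 1 if

$$(1-\varepsilon)U_v(t)<\rho\big(P_v(t)-\Theta_v(t-t')\big),$$

and 0 otherwise. Then $Z_v(t)$ is a non-decreasing function of $S_v(t)$, which we call the *rule* of $v$ at time $t$. The rule switches from 0 to 1 at a point $\theta_v(t)\in[-\infty,\infty]$. It is determined by $U_v(t)$, the input bit of $v$ and the earlier spikes of $v$.

At each step each neuron is independently declared *open* with probability $\varepsilon$. If it is not open, then $Y_v(t)=Z_v(t)$. If it is open, its firing is decided by private coins and by a hidden random variable $\omega$ shared by the whole network. Conditional on $\omega$, this is our model with some table $\beta$. So the network must be correct with probability at least $2/3$.

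Choose $i\in\{1,\dots,n\}$ uniformly, and then inputs $X,X'$ that differ only in bit $i$ and have $f(X)\ne f(X')$. Run the network on both, with the same noise, independent of $i$. Each neuron receives different input bits with probability at most $1/n$. Both answers are correct with probability at least $1/3$, and in that case a fraction at least $p/2$ of the output neurons differ. Hence

$$\Pr[Z_v(T)\ne Z'_v(T)]\ge p/6\quad\text{for some }v. \tag{1}$$

The next lemma limits the total influence of the synapses of one neuron. Its crossing argument is the one behind the formula of Russo (1981).

**Lemma 2:** *Let $w_1\ge\dots\ge w_m>0$. Give each index independently label 1 or label 2, with probability $\varepsilon/2$ each, and otherwise no label. Let the $H_u$ be uniform on $[0,1]$ and $\lambda_1,\lambda_2$ uniform on $[1/3,2/3]$, all independent. Put*

$$N_j=\sum_{u\text{ has label }j}w_u\mathbf 1[H_u\le\lambda_j].$$

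*Let $Q(y)$ be the supremum of $\Pr[N_1+N_2\in I\mid\text{labels}]$ over closed intervals $I$ of length $y$. Then $\sum_u\mathbf E\,Q(w_u)\le144/\varepsilon$.*

**Proof:** Fix the labels. Let $N_j^*$ be an independent copy of $N_j$, and let $J_l=[ly,(l+1)y)$. If $N_1\in J_l$, $N_2\in J_{l'}$ and $N_1+N_2\in I$, then $l+l'$ has one of three values. For each value,

$$\sum\Pr[N_1\in J_l]\Pr[N_2\in J_{l'}]\le\frac12\sum_{j=1}^2\sum_l\Pr[N_j\in J_l]^2\le\frac12\sum_{j=1}^2\Pr[\,|N_j-N_j^*|<y\,].$$

Averaging over the labels and using symmetry gives $\mathbf E\,Q(y)\le6\Pr[0\le N_1^*-N_1<y]$. The indices $u$ with $0\le N_1^*-N_1<w_u$ form an initial segment $\{1,\dots,M\}$. So it suffices to show $\mathbf E M\le24/\varepsilon$.

Call $u$ *marked* if it has label 1 and $H_u>2/3$. Let $F(k)$ count the marked indices among the first $k$.

Condition on the labels and on $N_1^*$. Let $N(\lambda)$ denote $N_1$ as a function of $\lambda_1=\lambda\in[0,1]$, and let $N_{-u}(\lambda)$ be this sum without its $u$-th term. A marked index contributes nothing to $N_1$. So for $u$ with label 1,

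$$\Pr[u\text{ marked},\ u\le M]=\int_{1/3}^{2/3}\Pr[\,0\le N_1^*-N_{-u}(\lambda)<w_u\,]\,d\lambda .$$

This is at most the probability that $N(\lambda)$ jumps from a value $\le N_1^*$ to a value $>N_1^*$ at $\lambda=H_u$. A non-decreasing function makes at most one such jump. Summing over $u$ gives $\mathbf E F(M)\le1$.

Without the conditioning, indices are marked independently with probability $\varepsilon/6$. Since $1-1/e>1/2$, the process $\exp(\varepsilon k/12-F(k))$ is a supermartingale. Hence $\max_{k\ge0}(\varepsilon k/12-F(k))$ exceeds $z$ with probability at most $e^{-z}$, and its mean is at most 1. Therefore $\varepsilon\,\mathbf EM/12\le2$. ∎

**Proof of Theorem 1:** At each step use fresh labels and variables as in Lemma 2. The open neurons are the labelled ones, and $\omega$ consists of the $\lambda_j$ of all steps. An excitatory neuron $u$ with label $j$ fires if $H_u\le\lambda_j$. An inhibitory one fires if $H_u>\lambda_j$.

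Let $\delta_t=\max_v\Pr[Z_v(t)\ne Z_v'(t)]$ and $\Sigma_t=\sum_{s<t}\delta_s$. Fix $v$ and $t$. The rules of $v$ in the two runs differ with probability at most $1/n+\Sigma_t$. If $t\le d$, then $S_v(t)=0$ in both runs and there is no other source of disagreement.

Otherwise put $s=t-d$ and $w_u=|K_{u,v}(d)|$, and ignore neurons with $w_u=0$. Let $m_u$ count the times up to $s$ at which $Z_u$ and $Z'_u$ differ. Then $\mathbf Em_u\le\Sigma_t$ and

$$|S_v(t)-S'_v(t)|\le y:=\Lambda\sum_um_uw_u .$$

If the rules agree but the intended spikes differ, then $y>0$ and $|S_v(t)-\theta_v(t)|\le y$.

Condition on all randomness except the variables $H_u$ and $\lambda_j$ of step $s$. This fixes $y$. By Dale's law, $S_v(t)$ equals $N_1+N_2$ plus a constant. No spike at time $s$ or later reaches a synapse of $v$ before time $t$. So $\theta_v(t)$ has at most two possible values, according to whether $v$ itself fires at time $s$.

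The function $Q$ is subadditive. The conditional probability of the event in question is therefore at most

$$2Q(2y)\le4\Lambda\sum_um_uQ(w_u).$$

The $m_u$ are independent of the labels at step $s$, so Lemma 2 yields

$$\delta_t\le\frac1n+\Big(1+\frac{576\Lambda}{\varepsilon}\Big)\Sigma_t .$$

By induction, $\delta_T\le(578\Lambda/\varepsilon)^{T-1}/n$. The claim follows from (1) and $6/p\le2/\varepsilon$. ∎

## 3 A Lower Bound for Arbitrary Weights and Delays

**Theorem 3:** *If any network computes in time $T$ a function that depends on all $n$ variables, then $n\le(11T/\varepsilon)^{400^T}$. In particular*

$$T=\Omega\Big(\log\frac{\log n}{\log(1/\varepsilon)}\Big).$$

With weights of both signs, a global shift of the firing rates can cancel out. The noise must instead imitate the changes that the signal causes. Lemma 4 builds such noise for all weight vectors at once.

We use the theorem of Erdős (1945) in the following form. If $|a_1|,\dots,|a_M|\ge a>0$ and the $\sigma_k\in\{0,1\}$ are independent fair coins, then $\sum\sigma_ka_k$ lies in any given half-open interval of length $a$ with probability at most $1/\sqrt M$.

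A *source* consists of a countable set of labels $c$, with probabilities $\pi_c$, and a random family $\omega=(B_c)$ of subsets of $V$. Each neuron independently draws label $c$ with probability $\pi_c$, and otherwise no label. Put $N_u=1$ if $u$ has a label $c$ and $u\in B_c$, and $N_u=0$ otherwise. Let $N'$ be the vector obtained from the same labels and an independent copy of $\omega$. A random vector or set has *density at most $\delta$* if each $u$ lies in its support with probability at most $\delta$.

**Lemma 4:** *Let $q\ge10$ be an integer, and let $D\in\{-1,0,1\}^V$ be random with density at most $\delta\le q^{-96}$. There is a source with $\sum\pi_c\le1/q$ such that $N$ has density at most $q^{32}\delta$ and, for all $w\in\mathbf R^V$ and $r>0$,*

$$\Pr[\,|w\cdot D|\ge r\,]\ge1/q\quad\Longrightarrow\quad\Pr[\,|w\cdot(N-N')|\le qr\,]\le1/q .$$

**Proof:** Let $A_1$ be the positive or the negative support of $D$, chosen by a fair coin. Put $Q_j=q^{2j}$ and $m_j=Q_j^{16}$.

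Given the law of $A_j$, a *$j$-batch* consists of $m_j$ independent copies of $A_j$. The *private part* of a copy is the set of its elements that lie in no other copy. Split the first copy into its private part $F_j$ and the remainder. The law of the remainder defines $A_{j+1}$.

By induction, $A_j$ has density at most $\delta_j=\delta q^{-64(j-1)}$. Indeed $m_j\delta_j\le q^{32}\delta\le q^{-64}$, and the remainder has density at most $m_j\delta_j^2$.

For each $j$ take $Q_j^2$ independent $j$-batches. Each batch is a label $c$, with $\pi_c=Q_j^{-3}$. Toss a fair coin for each private part in the batch, and let $B_c$ be the union of the parts whose coin shows 1. Then $\sum\pi_c=\sum_jQ_j^{-1}\le1/q$. The density of $N$ is at most $\sum_jQ_j^{-1}m_j\delta_j\le q^{32}\delta$.

Now let $w$ and $r$ satisfy the hypothesis. Write $w(A)=\sum_{u\in A}w_u$ and $\chi(A)=\min(1,|w(A)|/r)$. Then $\mathbf E\chi(A_1)\ge1/(2q)$ and

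$$\mathbf E\chi(A_j)\le\mathbf E\chi(F_j)+\mathbf E\chi(A_{j+1}).$$

The last term tends to 0 because $V$ is finite. Thus

$$\sum_j\mathbf E\chi(F_j)\ge\frac1{2q}>\sum_j\frac4{Q_j}.$$

Fix $j$ with $\mathbf E\chi(F_j)\ge4/Q_j$, and write $Q=Q_j$.

Call a private part $F$ *large* if $|w(F)|\ge r/Q$. Each private part of a $j$-batch is large with probability at least $3/Q$. So with probability at least $2/Q$, a fraction at least $1/Q$ of the parts in a batch are large. Except with probability $e^{-2Q}$, some $j$-batch $c$ therefore has at least $Q^{15}$ large parts. Condition on all the batches, and fix such a $c$.

For a large part $F$ of this batch, let $F^*$ be the set of its elements that draw label $c$. A uniformly random partition of $F$ into $Q^3$ classes has every class distributed like $F^*$. At least one class has weight at least $r/Q^4$ in absolute value. Hence $|w(F^*)|\ge r/Q^4$ with probability at least $Q^{-3}$.

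The private parts are disjoint, so these events are independent. By Chebyshev's inequality, at least $Q^{12}/4$ of them occur, except with probability $2Q^{-12}$.

Finally, condition on everything except the coins of these parts. The theorem of Erdős bounds the probability of $|w\cdot N-w\cdot N'|\le qr$ by

$$(2qQ^4+1)\cdot2Q^{-6}\le6q^{-3}.$$

The three error terms add up to less than $1/q$. ∎

**Proof of Theorem 3:** Put $q_T=\lceil10T/\varepsilon\rceil^9$ and $q_t=q_{t+1}^{400}$. We assume $n\ge q_1$ and derive a contradiction.

*The noise.* For each pair $s<t\le T$ we construct a source $N_{s,t}$ with parameter $q_t$. It acts at time $s$, and its purpose is to mask differences at time $t$. Its hidden variable $\omega_{s,t}$ is independent of all other randomness.

The sources acting at one time have disjoint label sets, and a neuron draws at most one label. This is possible because $\sum_t1/q_t\le\varepsilon$. Labelled neurons count as open. An open neuron fires exactly if one of the sources gives it the value 1.

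We compare the run on $X$ with perturbed runs. The *perturbation* $\tau_0$ replaces $X$ by $X'$. The perturbation $\tau_{s,t}$ replaces $\omega_{s,t}$ by an independent copy. All other randomness is kept, and a superscript $\tau$ denotes the perturbed run. There are at most $T^2$ perturbations. Put

$$\mathcal P_t=\{\tau_0\}\cup\{\tau_{s,t'}:s<t<t'\}.$$

We prove by induction on $t$ that

$$\Pr[Z_v(t)\ne Z_v^\tau(t)]\le q_t^{-1/3}\quad\text{for all }v\text{ and all }\tau\in\mathcal P_t. \tag{2}$$

This statement involves only the sources acting before time $t$.

Once (2) is known at time $s$, we construct the sources at time $s$ in the order $t=T,T-1,\dots,s+1$. Let

$$\mathcal F_{s,t}=\mathcal P_s\cup\{\tau_{s,t'}:t'>t\},\qquad D_{s,t}=Y^\tau(s)-Y(s),$$

where $\tau$ is uniform in $\mathcal F_{s,t}$. The law of $D_{s,t}$ depends only on sources already constructed. Define $N_{s,t}$ by applying Lemma 4 to $D_{s,t}$ with $q=q_t$.

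We must check the density hypothesis. The changes at time $s$ caused by $\mathcal P_s$ have density at most $q_s^{-1/3}$. The change caused by $\tau_{s,t}$ is $N'_{s,t}-N_{s,t}$, so each new source multiplies the density bound by at most $2q_t^{32}\le q_t^{33}$. All these densities are therefore at most

$$q_s^{-1/3}\prod_{t>s}q_t^{33}\le q_{s+1}^{-400/3+34}\le q_{s+1}^{-96}. \tag{3}$$

*The induction step.* Fix $v$ and $t$, and write $q=q_t$. Write $S_v(t)=\sum_{s<t}w_s\cdot Y(s)$. Let $r_s\ge0$ be the largest number with

$$\Pr[\,|w_s\cdot D_{s,t}|\ge r_s\,]\ge1/q.$$

It exists because $D_{s,t}$ takes finitely many values. Let $r=\max_{s<t}r_s$, with $r=0$ if $t=1$.

Consider $\tau\in\mathcal P_t\cup\{\tau_{s,t}:s<t\}$. For each $s<t$, one of three cases holds: $\tau$ changes nothing at time $s$, or $\tau\in\mathcal F_{s,t}$, or $\tau=\tau_{s,t}$. Say that $\tau$ *behaves* if both of the following hold:

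- it leaves the rule of $v$ at time $t$ unchanged;
- $|w_s\cdot(Y^\tau(s)-Y(s))|\le r$ for every $s<t$ with $\tau\ne\tau_{s,t}$.

By (3), the first condition fails with probability at most $1/n+(t-1)/q\le T/q$. By the choice of $r_s$, the second fails for a given $s$ with probability at most $T^2/q$. So $\tau$ behaves except with probability $2T^3/q$.

If $\tau\in\mathcal P_t$ behaves and changes $Z_v(t)$, then $r>0$ and the event

$$E=\{\,|S_v(t)-\theta_v(t)|\le Tr\,\}$$

occurs. It remains to bound $\Pr[E]$ when $r>0$.

Choose $s$ with $r_s=r$, and put $\sigma=\tau_{s,t}$. Given all randomness other than $\omega_{s,t}$ and its copy, the events $E$ and $E^\sigma$ are independent and equally likely. By Cauchy–Schwarz, $\Pr[E]^2\le\Pr[E\cap E^\sigma]$.

If both events occur and $\sigma$ behaves, then

$$|w_s\cdot(N_{s,t}-N'_{s,t})|\le2Tr+Tr\le qr .$$

By Lemma 4 this has probability at most $1/q$. Hence $\Pr[E]^2\le3T^3/q$. The left side of (2) is thus at most

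$$2T^3/q+\sqrt{3T^3/q}\le4\sqrt{T^3/q}\le q^{-1/3}.$$

This completes the induction. For $t=T$ and $\tau=\tau_0$, statement (2) contradicts (1), since $q_T^{-1/3}<p/6$. ∎

Choosing the time $s$ with the largest $r_s$ is what defeats noise cancellation. If later neurons cancel the noise injected at time $s$, their correction is itself imitated by a later source.

## 4 Fast Computation of Arbitrary Functions via Interference

**Theorem 5:** *Every Boolean function of $n\ge3$ variables can be computed, with any error probability $0<\gamma\le1/3$, in time*

$$O\Big(1+\log\Big(1+\frac{\log n}{\log(1/\varepsilon)}\Big)\Big).$$

*The network has $2^{O(n\log\log n)}\varepsilon^{-2}\log(1/\gamma)$ neurons, its responses last one step, and it need not obey Dale's law. The implied constants depend only on $p$.*

Put $a=1.2\varepsilon$, $b=0.9p$ and $\kappa=p/2$, so that $2a<b$ and $b-a\ge\kappa$. A number in $[0,1]$ is *low* if it is at most $a$, and *high* if it is at least $b$.

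A *weak circuit* is a layered circuit whose inputs and gates have values in $[0,1]$. Each gate has an affine function $A$ of the values in the preceding layer, and two numbers $\theta_0<\theta_1$. Its value must be low if $A\le\theta_0$ and high if $A\ge\theta_1$. Subject to this, an adversary chooses the value. All readers of a gate see the same value.

A weak circuit with $G$ gates and inputs can be run at one step per layer. Represent each gate by a pool of $O(\varepsilon^{-2}\log(G/\gamma))$ neurons, whose value is the fraction that fires at the appropriate step. Give its neurons a sufficiently steep multiple of $A-(\theta_0+\theta_1)/2$ as their potential. They then fire with probability at most $1.1\varepsilon$ when $A\le\theta_0$, and at least $0.95p$ when $A\ge\theta_1$. Input pools are driven in the same way through their biases. By Hoeffding's inequality, all values are legal with probability at least $1-\gamma$.

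An *OR* is required to be high if some input is high, and low if all inputs are low. One gate computes the OR of up to $\max(2,p/(2\varepsilon))$ values. One gate also computes NOT, and AND follows by De Morgan's law. An AND is low whenever one input is low, whatever the other values are.

The next lemma adapts the interference step of Bernstein and Vazirani (1997) to Fourier features like those of Rahimi and Recht (2007).

**Lemma 6:** *There is a constant $C=C(p)$ with the following property. Let $n\ge3$, and suppose that the OR of $\lceil C\sqrt n\log n\rceil$ values has a weak circuit of depth $d$ and size $G$. Let $\mathcal Y_0,\mathcal Y_1\subseteq[0,1]^n$ have distance at least $\kappa$ in the maximum norm. Then some weak circuit of depth at most $d+C$ and size $2^{O(n\log\log n)}G$ is low on $\mathcal Y_0$ and high on $\mathcal Y_1$.*

**Proof:** Denote the input by $y$. We use constants $r,B,\zeta$ that depend only on $\kappa$. They are fixed in Step 4, with $\zeta\le\kappa/200$.

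*Step 1: a separating operator.* On the torus $(\mathbf R/2\pi\mathbf Z)^n$ with its uniform probability measure, let

$$\varphi(z)=c\prod_i\cos^{2k}(z_i/2),$$

where $c$ makes $\|\varphi\|_2=1$. The mean of $\cos^{4k}(z_i/2)$ is at least $1/(4k+1)$. So the mass of $\varphi^2$ outside the cube $(-\kappa/2,\kappa/2)^n$ is at most $n(4k+1)\cos^{4k}(\kappa/4)$. Choose $k=O(\log n)$ to make this at most $(\kappa/12)^2$.

Expanding the product gives

$$\varphi(z)=\sum_{\xi\in\Xi}\sqrt{\mu(\xi)}\cos(\xi\cdot z),\qquad\Xi=\{-k,\dots,k\}^n.$$

Here $\mu$ is a probability distribution with independent symmetric coordinates.

Write $\operatorname{cas}=\cos+\sin$, and note that $\operatorname{cas}\alpha\operatorname{cas}\alpha'=\cos(\alpha-\alpha')+\sin(\alpha+\alpha')$. The functions $\operatorname{cas}(\xi\cdot z)$ are therefore orthonormal, and

$$(Jh)(z)=\sum_\xi\sqrt{\mu(\xi)}\,h(\xi)\operatorname{cas}(\xi\cdot z)$$

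is an isometry from real $L^2(\mu)$ into $L^2$ of the torus. For $\psi_y(\xi)=\operatorname{cas}(\xi\cdot y)$, the same identity gives $(J\psi_y)(z)=\varphi(z-y)$. In particular $\|\psi_y\|=1$.

Let $\Omega$ be the union of the open cubes of side $\kappa$ centred at points of $\mathcal Y_1$. It is disjoint from the corresponding cubes around points of $\mathcal Y_0$. Put $M=J^*\mathbf 1_\Omega J$. This operator is self-adjoint, has norm at most 1, and satisfies

$$\|M\psi_y-\psi_y\|\le\kappa/12\ \text{ on }\mathcal Y_1,\qquad\|M\psi_y\|\le\kappa/12\ \text{ on }\mathcal Y_0. \tag{4}$$

*Step 2: measuring $\psi_y$.* Call $\xi$ *typical* if $|\xi\cdot y|\le L:=k\sqrt n/\zeta$. Since $\mathbf E_\mu(\xi\cdot y)^2\le k^2n$, the atypical $\xi$ have measure at most $\zeta^2$.

For each $\xi$ and $\theta$ we build a *test* $\Gamma(\xi,\theta)$. If $\xi$ is typical, the test is high when $\psi_y(\xi)\ge\theta+\zeta$ and low when $\psi_y(\xi)\le\theta$.

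Partition $[-L,L]$ into $O(\sqrt n\log n)$ intervals of length at most $\zeta/4$. For each interval $I$, an AND of two comparisons is high if $\xi\cdot y\in I$, and low if $\xi\cdot y$ has distance at least $\zeta/4$ from $I$. Take the OR over those $I$ that contain a point where $\operatorname{cas}\ge\theta+\zeta$. This is the required test, because $\operatorname{cas}$ is $\sqrt2$-Lipschitz. Its depth is $d+O(1)$.

*Step 3: applying $M$.* Let $h(\xi)$ be the value of $\Gamma(\xi,0)$ minus $(a+b)/2$. Then $|h|\le1$, and

$$h\psi_y\ge\tfrac\kappa2|\psi_y|-2\zeta\ \text{ at typical }\xi,\qquad h\psi_y\ge\tfrac\kappa2|\psi_y|-3\ \text{ at all }\xi.$$

Also $\mathbf E_\mu|\psi_y|\ge1/\sqrt2$, since $\|\psi_y\|=1$ and $|\psi_y|\le\sqrt2$. Whatever the adversary does, we therefore have

$$\langle h,\psi_y\rangle\ge\frac{\kappa}{2\sqrt2}-2\zeta-3\zeta^2\ge\frac\kappa3 .$$

Put $g=Mh$. Then $\|g\|\le1$, and (4) gives

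$$\langle g,\psi_y\rangle\ge\kappa/4\ \text{ on }\mathcal Y_1,\qquad\langle g,\psi_y\rangle\le\kappa/12\ \text{ on }\mathcal Y_0 .$$

Each $g(\xi)$ is an affine function of gate values. So a single gate can test it against any threshold with tolerance $\zeta$.

*Step 4: estimating the inner product.* For a tuple $(\xi_1,\dots,\xi_r)$, put $\Phi=\frac1r\sum_jg(\xi_j)\psi_y(\xi_j)$. Call the tuple *good* if

- $|\Phi-\langle g,\psi_y\rangle|\le\kappa/24$;
- $|g(\xi_j)|\le B$ for all $j$;
- all $\xi_j$ are typical.

Under $\mu^r$ these conditions fail with probability at most $1152/(r\kappa^2)$, $r/B^2$ and $r\zeta^2$ respectively. Choose $r$, then $B\ge2$, then $\zeta$, so that each bound is at most $\kappa/12$ and $4B\zeta<\kappa/5-\kappa/8$. A good tuple has $\Phi\ge\kappa/5$ on $\mathcal Y_1$ and $\Phi\le\kappa/8$ on $\mathcal Y_0$.

Regard $\Phi$ as a function of the $2r$ numbers $g(\xi_j),\psi_y(\xi_j)$. On $[-B,B]^{2r}$ it is $2B$-Lipschitz in the maximum norm. Partition this box into cubes of side at most $\zeta$. For each cube, an AND of $4r$ tests or negated tests is high inside the cube and low at distance at least $\zeta$ from it. Take the OR over the cubes that meet $\{\Phi\ge\kappa/5\}$. This subcircuit has constant size, and it gives the correct answer for every good tuple.

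Build it for every tuple. The output gate reads the $\mu^r$-weighted average of the results. This average is at least $b-\kappa/4$ on $\mathcal Y_1$ and at most $a+\kappa/4$ on $\mathcal Y_0$, so the gate can separate the two cases.

There are $(2k+1)^{nr}=2^{O(n\log\log n)}$ tuples. To make the circuit layered, insert ORs with one input. Exact values matter only for the inputs and for the gates $\Gamma(\xi,0)$. Each of these two groups is placed in one layer and is read directly by the next. ∎

**Proof of Theorem 5:** The weak codes of $f^{-1}(0)$ and $f^{-1}(1)$ have distance at least $\kappa$, so Lemma 6 applies to them. It also applies to OR itself, with the sets $\{\max_i y_i\le a\}$ and $\{\max_i y_i\ge b\}$.

For $n$ above a constant $n_0(p)\ge2/p$, the lemma thus reduces either problem to an OR of at most $n^{2/3}$ values, at constant cost in depth. Iterate until the fan-in is at most $\max(n_0,p/(2\varepsilon))$. Such an OR has constant depth. Since this maximum is at least $\varepsilon^{-1/2}$, the number of iterations is as claimed. The size factors multiply to $2^{O(n\log\log n)}$. ∎

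Theorems 3 and 5 match in their dependence on both $n$ and $\varepsilon$. Part of the gain in speed survives at polynomial size.

**Corollary 7:** *Fix $\varepsilon$, $p$ and $\Lambda$, and let $f$ depend on all $n$ variables.*

*(i) The optimal time for $f$ is $\Theta(\log\log n)$.*

*(ii) Suppose that $f$ has a fan-in 2 circuit of depth $O(\log n)$. Under Dale's law and common latency its optimal time is $\Theta(\log n)$, attained at polynomial size. Without Dale's law, polynomial size suffices for time*

$$O\Big(\frac{\log n\,\log\log\log n}{\log\log n}\Big).$$

**Proof:** Part (i) combines Theorems 3 and 5.

For (ii), simulate the circuit with OR and NOT gates. These depend only on whether their inputs are high or low, so each pool can be built in an excitatory and an inhibitory copy. Theorem 1 gives the matching lower bound.

For the last claim, cut the circuit into slabs of depth $\lfloor\frac12\log\log n\rfloor$. Each gate is a function of at most $\sqrt{\log n}$ values from earlier slabs. Compute it by the weak circuit of Theorem 5, which has depth $O(\log\log\log n)$ and size $n^{o(1)}$. ∎

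Part (ii) applies in particular to all polynomial-size, constant-depth threshold circuits, since these have fan-in 2 circuits of logarithmic depth.

## 5 Constant Time via Shunting Inhibition

Following Maass (1996), we now let a neuron have dendritic *branches* that carry a steady background input. A branch with weight $\alpha$ and a set $W$ of shunting neurons adds

$$\alpha\prod_{u\in W}\big(1-Y_u(t-1)\big)$$

to the potential. In his model only excitatory branches ($\alpha>0$) are shunted. The next theorem checks that shunting remains effective when spontaneous firing cannot be suppressed.

**Theorem 8:** *Fix $\varepsilon$ and $p$. A circuit of depth $D$ with $G$ gates and inputs can be simulated in time $D+1$, with error probability $0<\gamma\le1/3$ and $(G/\gamma)^{O(1)}$ neurons and branches, in each of the following cases:*

*(i) the gates are NAND gates of any fan-in, and only excitatory branches are shunted;*

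*(ii) the gates are threshold gates, and branches of both signs may be shunted.*

*All neurons act on other neurons only by shunting.*

**Proof:** Use one pool for each gate and input. It is *active* if its neurons fire with probability at least $0.95p$, and *inactive* if they fire with probability at most $1.1\varepsilon$.

(i) Let each pool consist of $m=\lceil C(1-a)^{-k}\ln(2G/\gamma)\rceil$ groups of $k$ neurons, for a large constant $C$. A group is *silent* if none of its neurons fires. An active pool has a silent group with probability at most $m(1-b)^k$. An inactive pool has no silent group with probability at most $\exp(-m(1-a)^k)$. Since $b>a$, some $k=O(\log(G/\gamma))$ makes both bounds at most $\gamma/(2G)$.

Give each neuron one branch for every group in its input pools. Its potential can then be a large multiple of the number of silent groups minus $1/2$. The pool is active exactly when one of its input pools is inactive. By Hoeffding's inequality the output pool has the required firing fraction, except with probability $\gamma/2$.

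(ii) Use pools of $k=O(\log(G/\gamma))$ neurons. With probability at least $1-\gamma$, all active pools are high and all inactive pools are low. The indicator that a pool is high is a multilinear polynomial in the $k$ variables $1-Y_u$, with at most $2^k$ terms. Give each term its own branch, as in a sigma-pi unit (Rumelhart et al., 1986). Each neuron then receives the exact weighted sum of the bits coded by its input pools. Scaling and a suitable bias complete the gate. ∎

## 6 Conclusion

Under unknown spontaneous firing, OR takes constant time with shunting inhibition. No network with linear summation achieves this, however large it is. We close with some consequences and limitations.

a) Under Dale's law and common latency, a neuron has an effective fan-in of $O(\Lambda/\varepsilon)$, whatever its number of synapses. The noise that enforces this does not depend on the wiring. It is a shared fluctuation that raises the spontaneous rate of all excitatory neurons and lowers that of all inhibitory ones, or the reverse. Zohary et al. (1994) found that shared fluctuations limit the accuracy of pooling. Theorem 1 shows that they also limit the speed of computation.

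b) Networks with mixed signs can often be converted into networks that obey Dale's law at little cost (Parisien et al., 2008). Under our noise, a conversion that keeps a common latency can cost an exponential factor: the time rises from $\Theta(\log\log n)$ to $\Omega(\log n)$. Duplicating each neuron fails because the rates of the two copies can drift apart.

c) The lower bounds also have consequences under the "weak assumptions" of Maass (1996). These require spontaneous firing to vanish as $\Delta=P_v-\Theta_v$ tends to $-\infty$, but they allow it to vanish arbitrarily slowly.

Let $R$ be the rise time in his model, and let the refractory period be shorter than $R/6$. Consider neurons that fire only at multiples of $R/6$, with probability $\rho(\Delta)+\min\{\beta_v(t),u(\Delta)\}$. Here $u$ is non-decreasing and equals $1/\log|\Delta|$ for very negative $\Delta$. These neurons satisfy his assumptions.

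If the size, weights, biases and thresholds of a network are polynomial in $n$, then $\Delta\ge-n^{O(1)}$. The network then falls under our model with $\varepsilon=\Omega(1/\log n)$. Theorem 3 gives time $\Omega(\log\log n)$, and under Dale's law and common latency Theorem 1 gives $\Omega(\log n/\log\log n)$. So with polynomial resources, no constant-time simulation of threshold circuits without shunting can work for all neurons that satisfy his assumptions. If spontaneous firing can be made polynomially small in $n$, our lower bounds reduce to constants.

d) The upper bounds are proved in discrete time only, and the large base in Theorem 3 makes that bound purely asymptotic. We do not know whether Theorem 1 holds for arbitrary delays. We also do not know whether polynomially many neurons with mixed signs can compute OR in time $O(\log\log n)$.
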